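\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Stab}{\operatorname{Stab}}

\begin{document}

\title{On the flexibility of parametric spectral measures closed under margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parametric family of spectral measures should have few parameters and cover many extremal dependence structures. We determine how far these aims are compatible for families that are defined in all dimensions and closed under taking margins. Parameters are counted by box dimension. Coverage is measured by the worst entrywise error, over all dimensions, in reproducing a matrix of pairwise tail dependence coefficients. There is a sharp threshold $\delta_*\approx0.174$. A thresholded Gaussian family with $d(d-1)/2$ parameters in dimension $d$ has error $\delta_*$. Every family with a smaller error has at least $2^{d-1}-1$ parameters in every dimension $d$, and this number is attained. For convex hulls of basis elements, any error below the trivial value $1/2$ requires $2^{d-1}$ elements, which is again sharp.
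\end{abstract}

\section{Introduction}

Observations of multivariate extremes are scarce, so their dependence is usually described by a parametric model. Beran and Mainik \cite{BM} identify the central difficulty: the model has to be simple, and it also has to contain a wide range of dependence structures. They propose convex hulls of finitely many spectral measures, and leave open how many basis elements should be used, and of which type. The same conflict appears in Joe's list of desirable properties of multivariate families \cite[Section 4.1]{Joe}, together with closure under margins. This last property means that the model used for a group of variables does not depend on which other variables are observed.

A minimal test of generality is whether a model reproduces the pairwise tail dependence coefficients. The matrices of these coefficients were characterized in \cite{EHW} and \cite{FSS}. Recognizing them is NP-complete, as conjectured in \cite{ST20} and proved in \cite{JNS}. All of them are attained by a Marshall--Olkin type model with $2^d-d-1$ parameters in dimension $d$ (see \cite{SS}, \cite{FSS}). The range of particular smaller families has also been studied, for instance that of $t$-copulas \cite{ST22} and of one-factor copulas \cite{ST24}. For related work on binary data and on Kendall's tau see \cite{Sch} and \cite{Cut}. Such results leave open whether a better family of the same size remains to be found.

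This question is answered here for all families that are defined in every dimension and closed under margins. The number of parameters in dimension $d$ is taken to be the box dimension of the set of Pickands functions. Suppose that every tail dependence matrix, of any size, is to be reproduced with entrywise error at most $\delta$. We show that the least possible number of parameters in dimension $d$ is
\[
\begin{array}{cl}
0 & \text{if } \delta\ge 1/2,\\[2pt]
d(d-1)/2 & \text{if } \delta_*\le\delta<1/2,\\[2pt]
2^{d-1}-1 & \text{if } \delta_1\le\delta<\delta_*,
\end{array}
\]
where $\delta_*\approx0.174$ solves an equation involving the bivariate normal distribution and $\delta_1\approx0.167$. For $\delta<\delta_1$ we obtain the number up to a factor of two: it lies between $2^{d-1}-1$ and $2^d-d-1$. Thus one parameter per pair gives the accuracy $\delta_*$, and no further parameters improve the worst case until there are exponentially many. The optimal small model is obtained by thresholding a Gaussian vector. Convex hulls, as in \cite{BM}, need $2^{d-1}$ basis elements already for any $\delta<1/2$.

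The dependence structures behind the lower bounds are themselves of the form considered in \cite{BM}. They are averages of many elementary spectral measures. A model that approximates these averages either retains a trace of the individual basis elements or does not. In the first case its margins fill an open set in exponentially many coordinates. In the second case it cannot do better than the Gaussian construction.

The second step uses the Majority is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}, which rests on Borell's inequality \cite{Bor}. The distinction between the two cases is borrowed from the dictatorship tests of computational complexity \cite{KKMO}, \cite{Rag}, where Gaussian rounding \cite{GW} is compared with polynomial time algorithms. No computational hypothesis is made here. The new part of the argument is the link between influential coordinates and the dimension of a statistical model.

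Section 2 collects definitions and two inequalities from the literature. In section 3 we introduce the models and show that an arbitrary fit can be replaced by a symmetric one. The main results are proved in section 4. Section 5 contains examples, including those which show that the exponential bounds are attained, and section 6 discusses the assumptions and some open problems.

\section{Basic definitions}

Write $[d]=\{1,\ldots,d\}$ and let $\Delta_d$ be the unit simplex in $\mathbb{R}^d$. A \emph{spectral measure} is a measure $\Psi$ on $\Delta_d$ with $\int w_j\,d\Psi(\mathbf w)=1$ for all $j$. The set of these measures is denoted by $\mathcal S_d$. Each $\Psi$ is equivalent to its tail dependence function
\[
\ell(\mathbf x)=\int_{\Delta_d}\max_j (w_jx_j)\,d\Psi(\mathbf w)\qquad(\mathbf x\in[0,\infty)^d),
\]
to its Pickands function $A=\ell|_{\Delta_d}$, and to the extreme value copula $C(\mathbf u)=\exp(-\ell(-\log\mathbf u))$. For distinct $j_1,\ldots,j_d\in[D]$, the corresponding \emph{margin} of $\Psi\in\mathcal S_D$ has the tail dependence function $\ell(x_1\mathbf e_{j_1}+\cdots+x_d\mathbf e_{j_d})$.

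The \emph{tail dependence coefficients} of $\Psi$ are
\begin{equation}\label{eq:chi}
\chi_B(\Psi)=\int_{\Delta_d}\min_{j\in B}w_j\,d\Psi(\mathbf w)
=\sum_{\emptyset\ne B'\subset B}(-1)^{|B'|+1}\ell(\mathbf 1_{B'})
\qquad(\emptyset\ne B\subset[d]).
\end{equation}
The vector $\chi(\Psi)=(\chi_B(\Psi))_B$ is a linear function of $A$, and it is Lipschitz for the supremum norm. The pairwise coefficients $\chi_{jk}=\chi_{\{j,k\}}$ form the \emph{tail dependence matrix}.

A \emph{shock measure} on a finite set $V$ is a measure $\mu$ on the nonzero functions $f:V\to\{0,1\}$ such that $\int f(v)\,d\mu(f)=1$ for all $v\in V$. Every atom has mass at most $1$, so the shock measures on $V$ form a compact set. The restriction of $\mu$ to $V'\subset V$ is its image under $f\mapsto f|_{V'}$. Here and below, mass at the zero function is discarded. Given $\Psi\in\mathcal S_d$, the image of $d\Psi(\mathbf w)\,ds$ ($s>0$) under $(\mathbf w,s)\mapsto(1\{w_j>s\})_j$ is a shock measure on $[d]$ with
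\begin{equation}\label{eq:shock}
\chi_B(\Psi)=\int\prod_{j\in B}f(j)\,d\mu(f).
\end{equation}
Conversely, each shock measure defines a spectral measure satisfying \eqref{eq:shock}, through $\ell(\mathbf x)=\int\max_j(f(j)x_j)\,d\mu(f)$. We say that this spectral measure is of \emph{Marshall--Olkin type}. By M\"obius inversion, its Pickands function is a linear function of $\chi(\Psi)$. See \cite{SS} and \cite{JNS} for this representation. Note that \eqref{eq:shock} exhibits every tail dependence matrix as a correlation matrix.

For $a\in(0,1)$ let $z_a=\Phi^{-1}(a)$ be the standard normal quantile. If $G_1,G_2$ are jointly normal, standardized, and have correlation $\rho$, put
\[
h_\rho(a)=a^{-1}P(G_1\le z_a,\ G_2\le z_a).
\]
For $\rho<1$ we also set $h_\rho(0)=0$ and $h_\rho(1)=1$.

Finally, some notation for functions $f$ on $[q]^n$ is needed (cf.\ \cite{OD}). The mean $Ef$ and the $L^2$-norm $\|f\|$ refer to the uniform distribution. Let $E_i$ denote averaging over the $i$-th coordinate, and let $f=\sum_{S\subset[n]}f_S$ be the orthogonal Hoeffding decomposition. For $r,\rho\in[0,1]$ define
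\begin{gather*}
T_rf=\sum_S r^{|S|}f_S,\qquad
\Stab_\rho(f)=\sum_S\rho^{|S|}\|f_S\|^2,\\
\Inf_i(f)=\|f-E_if\|^2=\sum_{S\ni i}\|f_S\|^2 .
\end{gather*}
The Markov operator $T_r$ keeps each coordinate with probability $r$ and resamples it otherwise. Moreover, $\Stab_\rho(f)=E[f(x)f(y)]$ if the pairs $(x_i,y_i)$ are iid with the law $\nu_\rho$ that has density $1-\rho+\rho q1\{x_i=y_i\}$ with respect to the uniform distribution on $[q]^2$.

Two known inequalities will be used. In both, $q\ge2$ and $\rho\in[0,1)$ are fixed, and the constants do not depend on $n$. First, by hypercontractivity \cite[Chapter 10]{OD}, there is a $\gamma>0$ such that
\begin{equation}\label{eq:HC}
\Stab_\rho(f)\le(Ef)^{1+\gamma}\qquad\text{for all } f:[q]^n\to\{0,1\}.
\end{equation}
Second, for every $\varepsilon>0$ there is a $\tau>0$ such that, for all $f:[q]^n\to[0,1]$,
\begin{equation}\label{eq:MS}
\max_i\Inf_i(T_{1/2}f)\le\tau\quad\Longrightarrow\quad
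\Stab_\rho(f)\le Ef\cdot h_\rho(Ef)+\varepsilon .
\end{equation}
With $\Inf_i(f)$ in the hypothesis, this is Theorem 4.4 of \cite{MOO}. To obtain \eqref{eq:MS}, apply that theorem to $T_rf$ with $r$ close to $1$, and note that
\[
\Stab_\rho(f)-\Stab_\rho(T_rf)\le\sup_k\rho^k(1-r^{2k}),
\]
while $\Inf_i(T_rf)\le4^k\Inf_i(T_{1/2}f)+r^{2k}$ for every $k$.

\section{Models closed under margins: construction and symmetrization}

\subsection{Models}

By a \emph{model} we mean a sequence $\F=(\F_d)_{d\ge2}$ of nonempty sets $\F_d\subset\mathcal S_d$ that is closed under margins. That is, for $2\le d\le D$, every $d$-variate margin of an element of $\F_D$ belongs to $\F_d$.

Let $N_d(\varepsilon)$ be the number of supremum norm balls of radius $\varepsilon$ needed to cover the Pickands functions of $\F_d$. The \emph{number of parameters} in dimension $d$ is the upper box dimension
\[
p_d(\F)=\limsup_{\varepsilon\downarrow0}\frac{\log N_d(\varepsilon)}{\log(1/\varepsilon)} .
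\]
If $A$ is a Lipschitz function of a parameter in a bounded subset of $\mathbb R^k$, then $p_d(\F)\le k$. In particular, a convex hull of $p$ basis elements has at most $p-1$ parameters. The \emph{defect} of a model is
\[
\delta(\F)=\sup_{D\ge2}\ \sup_{\Psi\in\mathcal S_D}\ \inf_{\Psi'\in\F_D}\ \max_{j\ne k}|\chi_{jk}(\Psi')-\chi_{jk}(\Psi)| .
\]
More generally, let $g^-$ and $g^+$ be continuous functions on $[0,1]$. We say that $\F$ \emph{fits between $g^-$ and $g^+$} if for all $D\ge2$, $\Psi\in\mathcal S_D$ and $\varepsilon>0$ there is a $\Psi'\in\F_D$ with
\[
g^-(\chi_{jk}(\Psi))-\varepsilon\le\chi_{jk}(\Psi')\le g^+(\chi_{jk}(\Psi))+\varepsilon\qquad(j\ne k).
\]
Thus $\delta(\F)\le\delta$ means that $\F$ fits between $s-\delta$ and $s+\delta$. Nothing is assumed about the way in which $\Psi'$ depends on $\Psi$.

Let $K_d$ be the closure of $\{\chi(\Psi):\Psi\in\F_d\}$, and let $\mathcal E_d$ be the collection of the $2^{d-1}-1$ nonempty subsets of $[d]$ of even size. The model is called \emph{saturated} if, for every $d\ge2$, the projection of $K_d$ on the coordinates $B\in\mathcal E_d$ has nonempty interior. Since \eqref{eq:chi} is Lipschitz in $A$, a saturated model satisfies
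\begin{equation}\label{eq:sat}
p_d(\F)\ge2^{d-1}-1\qquad\text{for all }d\ge2.
\end{equation}

The following model will turn out to be optimal. For fixed $a\in(0,1)$, the \emph{Gaussian threshold model} $\mathcal G^a$ consists of the spectral measures $\Psi_R$ with
\[
\ell_R(\mathbf x)=a^{-1}E\max_j\big(x_j1\{G_j\le z_a\}\big),\qquad \mathbf G\sim N(0,R),
\]
where $R$ ranges over all correlation matrices. Its shock measures are multiples of the dichotomized Gaussian laws used for binary data \cite{EP}. The model is closed under margins, and $\chi_{jk}(\Psi_R)=h_{R_{jk}}(a)$.

\begin{lemma}\label{lem:gauss}
The model $\mathcal G^a$ fits between $h_s(a)$ and $s+a$. It has $d(d-1)/2$ parameters in dimension $d$ and is not saturated.
\end{lemma}

\begin{proof}
Given $\Psi$, let $R$ be its tail dependence matrix. A coefficient $s$ is then fitted by $h_s(a)$. The Hermite expansion shows that $s\mapsto h_s(a)$ is a power series with nonnegative coefficients, hence convex on $[0,1]$. As $h_0(a)=a$ and $h_1(a)=1$, we get $h_s(a)\le s+a$.

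For nonsingular $R$ and $j,k\in B$, Plackett's identity \cite{Pl} gives
\[
\frac{\partial\chi_B(\Psi_R)}{\partial R_{jk}}
=\frac{\partial h_{R_{jk}}(a)}{\partial R_{jk}}\,
P\big(G_l\le z_a,\ l\in B\setminus\{j,k\}\ \big|\ G_j=G_k=z_a\big),
\]
and the first factor is positive. Integration along the segment from $R$ to $R'$ yields
\begin{equation}\label{eq:lip}
|\chi_B(\Psi_R)-\chi_B(\Psi_{R'})|\le\sum_{j<k}|\chi_{jk}(\Psi_R)-\chi_{jk}(\Psi_{R'})| .
\end{equation}
This extends to singular matrices by continuity. Since $\Psi_R$ is of Marshall--Olkin type, its Pickands function is a Lipschitz function of the pairwise coefficients. These range over a bounded set with nonempty interior. Hence $p_d(\mathcal G^a)=d(d-1)/2$, and \eqref{eq:sat} fails for $d=4$.
\end{proof}

\begin{lemma}\label{lem:tangent}
Let $\rho\in[0,1)$. Then $h_\rho$ is continuous and increasing on $[0,1]$, and for $\alpha\in(0,1/2]$,
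\[
h_\rho(a)\le h_\rho(\alpha)+h_\rho'(\alpha)(a-\alpha)\qquad(0\le a\le1).
\]
\end{lemma}

\begin{proof}
Write $h=h_\rho$ and $\beta=\sqrt{(1-\rho)/(1+\rho)}$. The derivative of $ah(a)$ is $H(a)=2\Phi(\beta z_a)$. Hence $h(a)=\int_0^1H(av)\,dv$, which gives the first claim. From $H'(a)=2\beta\exp((1-\beta^2)z_a^2/2)$ we see that $H$ is concave on $[0,1/2]$ and convex on $[1/2,1]$. So $h$ is concave on $[0,1/2]$, and $(a^3h'')'=a^2H''\ge0$ on $[1/2,1)$. Consequently there is an $a_1\in[1/2,1]$ such that $h$ is concave on $[0,a_1]$ and convex on $[a_1,1]$.

The tangent at $\alpha$ lies above $h$ on $[0,a_1]$. Its value at $1$ is $h(\alpha)+(1-\alpha)h'(\alpha)$. This is nonincreasing in $\alpha\in(0,1/2]$, and for $\alpha=1/2$ it equals $H(1/2)=1=h(1)$. The tangent thus lies above $h$ at both ends of $[a_1,1]$, and by convexity also in between.
\end{proof}

The largest amount by which the fit in Lemma \ref{lem:gauss} understates a coefficient is
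\[
\Gamma(a)=\max_{0\le\rho\le1}\big(\rho-h_\rho(a)\big).
\]
This function is continuous and nonincreasing on $(0,1)$, with $\Gamma(0+)=1$ and $\Gamma(1/2)<1/2$. We define $\delta_*\in(0,1/2)$ as the unique solution of
\begin{equation}\label{eq:star}
\Gamma(\delta_*)=\delta_* .
\end{equation}

\subsection{Symmetrization}\label{sec:sym}

Throughout this subsection, $\F$ is a model that fits between $g^-$ and $g^+$, and $q\ge3$ is a fixed integer.

Consider risks that are classified by $n$ attributes with $L$ levels each, so that they are indexed by $x\in[L]^n$. In the $i$-th basis element, risks with the same level of attribute $i$ are completely dependent, and different levels are independent. The average of these $n$ elements has the tail dependence function
\begin{equation}\label{eq:hamming}
\ell(\mathbf u)=\frac1n\sum_{i=1}^n\sum_{c=1}^L\max\{u_x:x_i=c\}.
\end{equation}
Its tail dependence matrix is
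\[
s(x,y)=\frac1n\,\#\{i:x_i=y_i\}.
\]

Call a shock measure $\mu$ on $V$ \emph{admissible} if, for all $d\ge2$ and all distinct $v_1,\ldots,v_d\in V$, the vector $\big(\int\prod_{j\in B}f(v_j)\,d\mu\big)_B$ lies in $K_d$. Shock measures of elements of $\F$ are admissible, because $\F$ is closed under margins. Restrictions and limits of admissible measures are admissible. Call a shock measure on $[q]^n$ \emph{invariant} if it is unchanged whenever the $q$ levels of one coordinate are permuted. Since $K_d$ need not be convex, invariance cannot be obtained by averaging. We use Ramsey's theorem instead.

\begin{lemma}\label{lem:ramsey}
For every $n$ there is an admissible invariant shock measure $\mu$ on $[q]^n$ with
\begin{equation}\label{eq:fit}
g^-(s(x,y))\le\int f(x)f(y)\,d\mu(f)\le g^+(s(x,y))\qquad(x\ne y).
\end{equation}
\end{lemma}

\begin{proof}
Fit \eqref{eq:hamming} and let $\varepsilon\downarrow0$. By compactness this gives, for each $L\ge2$, an admissible measure on $[L]^n$ satisfying \eqref{eq:fit}.

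An $m$-box is a product of $n$ sets of $m$ integers each. We identify it with $[m]^n$ by increasing bijections, which preserve $s$. The product Ramsey theorem \cite[Section 5.1]{GRS} states the following. Given $n$, $m\le k$ and a number of colours, for sufficiently large $L$ every colouring of the $m$-boxes in $[L]^n$ admits a $k$-box all of whose $m$-boxes have the same colour.

Fix $k$. Colour each $m$-box by the restriction of our measure to it, with all masses rounded down to multiples of $1/k$. The number of colours is bounded independently of $L$. Taking $L$ large and applying the theorem successively for $m=1,\ldots,k$, we obtain an admissible measure on $[k]^n$ that satisfies \eqref{eq:fit}, and whose restrictions to any two boxes of the same size differ by at most $1/k$ in each atom.

Let $k\to\infty$ along a subsequence such that, for every $m$, the restrictions to $[m]^n$ converge. The limits $\mu^{(m)}$ are admissible and satisfy \eqref{eq:fit}. For $m'\ge m$, the restriction of $\mu^{(m')}$ to any $m$-box equals $\mu^{(m)}$.

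Let $Y$ be the pointwise maximum of the points of a Poisson process with intensity $\mu^{(m)}$, with $Y=0$ if there are none. For $U\subset[m]^n$,
\[
P(Y=0\text{ on }U)=\exp\big(-\mu^{(m)}\{f:f|_U\ne0\}\big),
\]
so the law of $Y$ determines $\mu^{(m)}$ by inclusion and exclusion. These laws are consistent in $m$ and define a random binary array on $\mathbb N^n$. Its law does not change when one passes to a subsequence in one of the $n$ indices. By Ryll-Nardzewski's theorem \cite[Theorem 1.1]{Kal}, an infinite random sequence in a Borel space that has the same law as all its subsequences is exchangeable. Applying this to the slices of the array in each direction shows that $\mu=\mu^{(q)}$ is invariant.
\end{proof}

For a shock measure $\mu$ on $[q]^n$ put
\[
W(S)=\int\|f_S\|^2\,d\mu,\qquad
I_i(r)=\int\Inf_i(T_rf)\,d\mu=\sum_{S\ni i}r^{2|S|}W(S).
\]
Since $f^2=f$, we have, for $r<1$,
\begin{equation}\label{eq:total}
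\sum_SW(S)=\int Ef\,d\mu=1,\qquad
\sum_iI_i(r)\le\sup_k kr^{2k}\le\frac1{1-r}.
\end{equation}
The next step removes coordinates with large $I_i(r)$. It is an energy increment argument of the kind used in regularity lemmas for Boolean functions (cf.\ \cite{Jon}).

\begin{lemma}\label{lem:reg}
For $n$ in an infinite set of integers there are admissible invariant shock measures $\mu_n$ on $[q]^n$ with the following properties as $n\to\infty$. The inequalities \eqref{eq:fit} hold up to an error that tends to zero uniformly in $x\ne y$, and $\max_iI_i(r)\to0$ for every $r<1$.
\end{lemma}

\begin{proof}
Take $\mu$ on $[q]^m$ from Lemma \ref{lem:ramsey}, with $m$ large, and put $r_m^2=1-m^{-1/3}$. For $J\subset[m]$ let $\mu^J$ be the restriction of $\mu$ obtained by fixing the coordinates in $J$. It is admissible and invariant. By invariance of $\mu$, it does not depend on the values at which these coordinates are fixed. Averaging over these values and using orthogonality gives
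\[
W^J(S)=\sum_{S':\,S'\setminus J=S}W(S').
\]
Hence $Q(J)=\sum_Sr_m^{2|S\setminus J|}W(S)\in[0,1]$ satisfies, for $i\notin J$,
\[
Q(J\cup\{i\})-Q(J)=(r_m^{-2}-1)\,I_i^J(r_m)\ge m^{-1/3}I_i^J(r_m).
\]
Start with $J=\emptyset$ and add a coordinate $i$ with $I_i^J(r_m)>m^{-1/3}$ as long as there is one. The process stops with $|J|\le m^{2/3}$. Set $n=m-|J|$ and $\mu_n=\mu^J$. Deleting the coordinates in $J$ changes $s(x,y)$ by at most $m^{-1/3}$, and $g^\pm$ are uniformly continuous. Finally, $I_i^J(r)\le m^{-1/3}$ as soon as $r_m\ge r$.
\end{proof}

Note that Lemma \ref{lem:reg} concerns integrated influences only. Each individual $f$ may still depend strongly on one coordinate, as it does for \eqref{eq:hamming} itself.

Passing to a subsequence, we may assume that $\sum_{|S|=k}W(S)$ converges for every $k$, say to $c_k\ge0$. Then
\[
\psi(\rho):=\lim_n\int\Stab_\rho(f)\,d\mu_n=\sum_{k\ge0}c_k\rho^k\qquad(0\le\rho<1).
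\]
If the pairs $(x_i,y_i)$ are iid with law $\nu_\rho$, then $P(x=y)\to0$, and $s(x,y)$ tends in probability to $\rho+(1-\rho)/q$. Therefore
\begin{equation}\label{eq:psi}
g^-\Big(\rho+\frac{1-\rho}q\Big)\le\psi(\rho)\le g^+\Big(\rho+\frac{1-\rho}q\Big)\qquad(0\le\rho<1).
\end{equation}

We now consider randomly chosen $d$-variate margins of $\mu_n$. Let $\mathcal N_d$ be the set of strictly positive probability distributions on $[q]^d$ with uniform univariate margins. For $\nu\in\mathcal N_d$, let $x^1,\ldots,x^d\in[q]^n$ be random points whose columns $(x_i^1,\ldots,x_i^d)$, $i\in[n]$, are iid with law $\nu$. Define
\[
M^n_B(\nu)=\int E_\nu\prod_{j\in B}f(x^j)\,d\mu_n(f)\qquad(\emptyset\ne B\subset[d]).
\]
This depends only on the $B$-margin of $\nu$. The next lemma shows that these averages belong, in the limit, to $K_d$ itself and not merely to its convex hull.

\begin{lemma}\label{lem:conc}
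Let $d\ge2$. Every subsequence of $M^n=(M^n_B)_B$ has a further subsequence that converges pointwise to a continuous map $M:\mathcal N_d\to K_d$.
\end{lemma}

\begin{proof}
The coordinates with $|B|=1$ are equal to $1$. Fix $B$ with $|B|\ge2$ and put
\[
F_r=F_r(x^1,\ldots,x^d)=\int\prod_{j\in B}T_rf(x^j)\,d\mu_n(f)\qquad(0<r\le1).
\]
Thus $M^n_B(\nu)=E_\nu F_1$.

Let $r<1$ and fix $i$. Write $T_rf=\varphi+\varphi'$ with $\varphi=E_iT_rf$. Both summands are bounded by $1$ in absolute value. Expand the product in $F_r$ accordingly. The term without a factor $\varphi'$ does not depend on column $i$. A term with exactly one such factor has integral zero. Indeed, by invariance we may average it over the permutations of the levels of coordinate $i$, which leaves $\varphi$ unchanged and annihilates $\varphi'$. Invariance also gives $\int\varphi'(x)^2d\mu_n=I_i(r)$ for every $x$. By the Cauchy--Schwarz inequality, the integral of each remaining term is therefore at most $I_i(r)$ in absolute value.

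It follows that a change of column $i$ changes $F_r$ by at most $2^{d+1}I_i(r)$. The Efron--Stein inequality, \eqref{eq:total} and Lemma \ref{lem:reg} yield
\begin{equation}\label{eq:var}
\operatorname{var}_\nu(F_r)\le\frac{4^{d+1}}{1-r}\max_iI_i(r)\longrightarrow0 .
\end{equation}
Replacing the law of one column at a time, we also get
\begin{equation}\label{eq:equi}
|E_\nu F_r-E_{\nu'}F_r|\le\frac{2^{d+1}}{1-r}\,\|\nu-\nu'\|_1 .
\end{equation}

Next we compare $F_r$ with $F_1$, adapting the smoothing argument of \cite{Mos}. Let $\xi\sim\nu$ be a single column and fix $j$. Let $\zeta$ consist of $(\xi^k)_{k\ne j}$ together with the pattern of ties among $\xi^1,\ldots,\xi^d$. Let $\lambda$ be the $L^2$-norm of the operator $v\mapsto E[v(\xi^j)\mid\zeta]$ on functions $v$ of mean zero. We claim that $\lambda<1$. Otherwise $v(\xi^j)$ would be a function of $\zeta$ for some nonconstant $v$. But $\zeta$ is constant on the event $\{\xi^k=c\text{ for all }k\ne j,\ \xi^j\ne c\}$, and $\nu$ is strictly positive. So $v$ would be constant on $[q]\setminus\{c\}$ for every $c$, which is impossible for $q\ge3$. By continuity, one bound $\lambda<1$ serves for all $j$ and all $\nu$ in a given compact subset of $\mathcal N_d$.

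Let $\mathcal Z$ be generated by the variables $\zeta$ of all $n$ columns. On functions of $x^j$, conditional expectation given $\mathcal Z$ is the $n$-fold tensor power of the one-column operator, which preserves constants and means. Hence
\[
E_\nu\Big(E_\nu[(f-T_rf)(x^j)\mid\mathcal Z]^2\Big)
\le\sum_S\lambda^{2|S|}(1-r^{|S|})^2\|f_S\|^2\le\eta(r)^2\|f\|^2,
\]
where $\eta(r)=\sup_k\lambda^k(1-r^k)\to0$ as $r\uparrow1$. By telescoping, $F_1-F_r$ is a sum over $j\in B$ of terms
\[
\int(f-T_rf)(x^j)\prod_{k\in B\setminus\{j\}}f_k(x^k)\,d\mu_n(f),\qquad f_k\in\{f,T_rf\}.
\]
By invariance, such a term depends only on the patterns of ties in the columns. It therefore equals its conditional expectation given $\mathcal Z$. Keep one factor $f_k$, bound the others by $1$, and apply the Cauchy--Schwarz inequality. The absolute mean of the term is then at most $\eta(r)\int\|f\|^2d\mu_n=\eta(r)$. Thus, for all $n$,
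\begin{equation}\label{eq:smooth}
E_\nu|F_1-F_r|\le d\,\eta(r).
\end{equation}

By \eqref{eq:equi} and \eqref{eq:smooth}, the bounded maps $M^n$ are equicontinuous on compact sets. The Arzel\`a--Ascoli theorem gives a subsequence with a continuous limit $M$. By \eqref{eq:var} and \eqref{eq:smooth}, $F_1-M^n_B(\nu)\to0$ in probability for each $B$. With probability tending to one the points $x^1,\ldots,x^d$ are distinct, and then the vector of the values $F_1$ lies in $K_d$ by admissibility. Since $K_d$ is closed, $M(\nu)\in K_d$.
\end{proof}

\section{Main results}

We first show that shocks which depend on individual attributes force the model to be large.

\begin{lemma}\label{lem:sat}
In the setting of subsection \ref{sec:sym}, suppose that for some $\tau>0$,
\[
\limsup_n\ \mu_n\big\{f:\max_i\Inf_i(T_{1/2}f)>\tau\big\}>0 .
\]
Then $\F$ is saturated.
\end{lemma}

\begin{proof}
Fix $d$. Pass to a subsequence along which these masses are at least $c>0$ and $M^n\to M$ as in Lemma \ref{lem:conc}. Let $\omega_1,\ldots,\omega_{q-1}$ be a real orthonormal basis of the functions of mean zero on $[q]$, and put $\kappa_y(\xi)=\frac12+\frac q2 1\{\xi=y\}$. For $\mathbf t=(t_B)_{B\in\mathcal E_d}$ let $\nu^{\mathbf t}$ have the density
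\[
\frac1q\sum_{y=1}^q\prod_{j=1}^d\kappa_y(\xi^j)
+\sum_{B\in\mathcal E_d}t_B\sum_{l=1}^{q-1}\prod_{j\in B}\omega_l(\xi^j)
\]
with respect to the uniform distribution on $[q]^d$. The first sum is at least $2^{-d}$, so there is a $t_0>0$ such that $\nu^{\mathbf t}\in\mathcal N_d$ whenever all $t_B\in[0,t_0]$. The $B$-margin of $\nu^{\mathbf t}$, and hence $M_B(\nu^{\mathbf t})$, depends only on the $t_{B'}$ with $B'\subset B$.

Suppose that $t_B=t$ and that all other components of $\mathbf t$ vanish. Multiplying out the densities of the $n$ columns gives
\begin{equation}\label{eq:expand}
E_{\nu^{\mathbf t}}\prod_{j\in B}f(x^j)
=\sum_{S\subset[n]}t^{|S|}\sum_{\mathbf l\in[q-1]^S}E_y\big[f_{S,\mathbf l}(y)^{|B|}\big],
\end{equation}
where
\[
f_{S,\mathbf l}(y)=E_x\Big[f(x)\prod_{i\in S}\omega_{l_i}(x_i)\prod_{i\notin S}\kappa_{y_i}(x_i)\Big]
\]
and $x,y$ are uniform on $[q]^n$. Since $|B|$ is even, all terms in \eqref{eq:expand} are nonnegative. The term $S=\emptyset$ is the value at $t=0$. For $S=\{i\}$, note that $\kappa$ is the kernel of $T_{1/2}$ in one coordinate, so that
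\[
\sum_{l=1}^{q-1}E_y\big[f_{\{i\},l}(y)^2\big]=4\Inf_i(T_{1/2}f).
\]
If this influence exceeds $\tau$, then one summand exceeds $\tau/q$. By Jensen's inequality the coefficient of $t$ in \eqref{eq:expand} is then at least $(\tau/q)^{|B|/2}$. Integrating with respect to $\mu_n$ and passing to the limit, we obtain
\begin{equation}\label{eq:growth}
M_B(\nu^{\mathbf t})\ge M_B(\nu^{\mathbf 0})+c\,(\tau/q)^{|B|/2}\,t .
\end{equation}

List the sets in $\mathcal E_d$ as $B_1,B_2,\ldots$ in order of nondecreasing size, and write $t_k=t_{B_k}$. Then $M_{B_k}(\nu^{\mathbf t})=m_k(t_1,\ldots,t_k)$ with a continuous function $m_k$. We show by induction on $k$ that, for every $\varepsilon\in(0,t_0]$, the image of $[0,\varepsilon]^k$ under $(m_1,\ldots,m_k)$ has nonempty interior.

For $k=1$ this follows from \eqref{eq:growth}. For $k>1$, use \eqref{eq:growth} to choose numbers
\[
m_k(0,\ldots,0,0)<b<b'<m_k(0,\ldots,0,\varepsilon).
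\]
By continuity there is an $\varepsilon'\in(0,\varepsilon]$ such that $m_k(\mathbf t',0)<b$ and $m_k(\mathbf t',\varepsilon)>b'$ for all $\mathbf t'\in[0,\varepsilon']^{k-1}$. The image of this cube under $(m_1,\ldots,m_{k-1})$ contains a nonempty open set $U$. By the intermediate value theorem, the image of $[0,\varepsilon]^k$ contains $U\times(b,b')$. This completes the induction. As $M$ takes its values in $K_d$, the lemma follows.
\end{proof}

The main theorem says that, for a given bound on overstatement, no unsaturated model can guarantee less understatement than the Gaussian threshold model, at any level of dependence.

\begin{theorem}\label{thm:main}
Let $\F$ be a model that is not saturated. This holds in particular if $p_d(\F)<2^{d-1}-1$ for at least one $d$. Let $\alpha\in(0,1/2]$, and suppose that $\F$ fits between a continuous function $g(s)$ and $s+\alpha$. Then
\[
g(\rho)\le h_\rho(\alpha)\qquad(0\le\rho\le1).
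\]
The model $\mathcal G^\alpha$ attains this bound for all $\rho$ simultaneously.
\end{theorem}

\begin{proof}
The last assertion is Lemma \ref{lem:gauss}. For the bound, fix $\rho<1$ and $q\ge3$, and let $\mu_n$ and $\psi$ be as in subsection \ref{sec:sym}. By \eqref{eq:total}, $d\tilde\mu_n=Ef\,d\mu_n$ is a probability measure. It satisfies $\tilde\mu_n\le\mu_n$, and
\[
\psi(\rho)=\lim_n\int\frac{\Stab_\rho(f)}{Ef}\,d\tilde\mu_n,\qquad
\psi(0)=\lim_n\int Ef\,d\tilde\mu_n .
\]
The ratio in the first integral is at most $1$.

Let $a\in(0,1)$, and choose $\tau$ in \eqref{eq:MS} for $\varepsilon=a^2$. By Lemma \ref{lem:sat}, the set of $f$ with $\max_i\Inf_i(T_{1/2}f)>\tau$ has $\tilde\mu_n$-measure tending to zero. Outside this set, the ratio is at most $h_\rho(Ef)+a$ if $Ef>a$. If $Ef\le a$, it is at most $a^\gamma$ by \eqref{eq:HC}. Together with Lemma \ref{lem:tangent}, this gives
\[
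\psi(\rho)\le h_\rho(\alpha)+h_\rho'(\alpha)\big(\psi(0)-\alpha\big)+a+a^\gamma .
\]
Let $a\downarrow0$. By \eqref{eq:psi} we have $\psi(0)\le\alpha+1/q$, and hence
\[
g\Big(\rho+\frac{1-\rho}q\Big)\le\psi(\rho)\le h_\rho(\alpha)+\frac{h'_\rho(\alpha)}q .
\]
Now let $q\to\infty$. The case $\rho=1$ follows by continuity.
\end{proof}

With equal tolerances in both directions, Theorem \ref{thm:main} yields the number of parameters needed for a given accuracy. Put
\[
p_d^*(\delta)=\inf\{p_d(\F):\F\text{ is a model with }\delta(\F)\le\delta\},\qquad
\delta_1=1-\frac{1+\log\log8}{\log8}.
\]
It is checked in section 5 that $\delta_1<\delta_*$.

\begin{corollary}\label{cor:phase}
Every model with $\delta(\F)<\delta_*$ is saturated, and $\delta(\mathcal G^{\delta_*})=\delta_*$. For every $d\ge2$,
\[
p_d^*(\delta)=
\begin{cases}
0 & \text{if }\delta\ge1/2,\\
d(d-1)/2 & \text{if }\delta_*\le\delta<1/2,\\
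2^{d-1}-1 & \text{if }\delta_1\le\delta<\delta_* .
\end{cases}
\]
In each of these cases a single model attains the infimum for all $d$. For $0\le\delta<\delta_1$ we have $2^{d-1}-1\le p_d^*(\delta)\le2^d-d-1$.
\end{corollary}

\begin{proof}
Let $\delta(\F)<\alpha<\delta_*$. If $\F$ were not saturated, Theorem \ref{thm:main} with $g(s)=s-\alpha$ would give $\Gamma(\alpha)\le\alpha$. This contradicts $\Gamma(\alpha)\ge\Gamma(\delta_*)=\delta_*$. The exponential lower bound now follows from \eqref{eq:sat}. By Lemma \ref{lem:gauss} and \eqref{eq:star}, the unsaturated model $\mathcal G^{\delta_*}$ has defect at most $\delta_*$, hence exactly $\delta_*$.

Next let $\delta(\F)\le\delta<1/2$, and apply subsection \ref{sec:sym} with $g^\pm(s)=s\pm\delta$. If $q$ is large and $\rho$ is close to $1$, then \eqref{eq:psi} gives
\begin{equation}\label{eq:nonconst}
\psi(0)\le\delta+1/q<\rho-\delta\le\psi(\rho).
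\end{equation}
Being a nonconstant power series with nonnegative coefficients, $\psi$ is continuous and strictly increasing on $[0,1)$. For small $t_{jk}\ge0$, the density
\[
1+\sum_{j<k}t_{jk}\big(q1\{\xi^j=\xi^k\}-1\big)
\]
defines an element $\nu\in\mathcal N_d$ with bivariate margins $\nu_{t_{jk}}$. Thus $M_{\{j,k\}}(\nu)=\psi(t_{jk})$ in Lemma \ref{lem:conc}. The projection of $K_d$ on the pairs therefore contains an open box, and $p_d(\F)\ge d(d-1)/2$.

It remains to give the other upper bounds. The model consisting of the single function $\ell(\mathbf x)=\frac12\sum_jx_j+\frac12\max_jx_j$ in each dimension has defect $1/2$. The model of all spectral measures of Marshall--Olkin type has defect $0$ and is linearly parametrized by the $2^d-d-1$ coefficients $\chi_B$ with $|B|\ge2$. A model with defect at most $\delta_1$ and $2^{d-1}-1$ parameters is constructed in subsection \ref{sec:sharp}.
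\end{proof}

For convex hulls of basis elements, the range with $d(d-1)/2$ parameters disappears.

\begin{theorem}\label{thm:convex}
Let $\F$ be a model with $\delta(\F)<1/2$. If, for some $d$, the set $\F_d$ is contained in the convex hull of $p$ spectral measures, then $p\ge2^{d-1}$. Conversely, there is a model with defect at most $1/3$ such that every $\F_d$ is the convex hull of $2^{d-1}$ spectral measures.
\end{theorem}

\begin{proof}
Choose $q$ and $\rho$ as in \eqref{eq:nonconst}, and $M$ as in Lemma \ref{lem:conc}. Let $B\in\mathcal E_d$, and split $B$ into $b=|B|/2$ pairs. For a set $P$ of these pairs, let $\nu^P\in\mathcal N_d$ be the product of $\nu_\rho$ on each pair in $P$ and of uniform distributions on all other coordinates. Put
\[
\mathbf v^B=\sum_P(-1)^{b-|P|}M(\nu^P).
\]
The coefficients sum to zero, so $\mathbf v^B$ is parallel to the affine hull of $K_d$. If $B'$ does not contain $B$, then it fails to contain one of the pairs. The $B'$-margin of $\nu^P$ does not depend on whether that pair is in $P$, and hence $v^B_{B'}=0$. For $B'=B$, independence of the pairs gives
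\[
v^B_B=\lim_n\int X(f)^b\,d\mu_n,\qquad X(f)=\Stab_\rho(f)-(Ef)^2\ge0 .
\]

Write $2c=\psi(\rho)-\psi(0)>0$, so that $\int X\,d\mu_n\to2c$. Choose $a>0$ with $a^\gamma\le c$. By \eqref{eq:HC} and \eqref{eq:total}, the functions with $Ef\le a$ contribute at most $c$ to this integral, and the remaining ones have total mass at most $1/a$. H\"older's inequality yields $v^B_B\ge c^ba^{b-1}>0$.

The vectors $\mathbf v^B$, $B\in\mathcal E_d$, thus form a triangular system and are linearly independent. Since $\chi$ is linear in $\Psi$, the affine hull of $K_d$ has dimension at most $p-1$. Hence $p-1\ge2^{d-1}-1$. The converse is shown in subsection \ref{sec:sharp}.
\end{proof}

\section{Examples}

\subsection{Models attaining the exponential bounds}\label{sec:sharp}

Call a random vector $\mathbf Y\in\{0,1\}^d$ symmetric if it has the same law as $\mathbf 1-\mathbf Y$. The symmetric laws form a simplex with $2^{d-1}$ vertices, and their margins are symmetric.

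Let $\Psi\in\mathcal S_d$ have the shock measure $\mu$, and consider a Poisson process with intensity $(\log2)\mu$. Let $Z_j=1$ if no point $f$ of the process has $f(j)=1$, and $Z_j=0$ otherwise. Then $P(Z_j=1)=1/2$, and
\[
P(Z_j=Z_k=1)=P(Z_j=Z_k=0)=2^{\chi_{jk}(\Psi)-2}.
\]
Choosing between $\mathbf Z$ and $\mathbf 1-\mathbf Z$ by a fair coin gives a symmetric $\mathbf Y$ with
\begin{equation}\label{eq:Y}
E[Y_jY_k]=2^{\chi_{jk}(\Psi)-2}.
\end{equation}

The first model consists of the functions
\[
\ell(\mathbf x)=8\,E\max_j\big(x_jY_jY_j'Y_j''\big),
\]
where $\mathbf Y,\mathbf Y',\mathbf Y''$ are iid with an arbitrary symmetric law. It is closed under margins. Since $\ell$ is a cubic polynomial in this law, there are at most $2^{d-1}-1$ parameters. By \eqref{eq:Y}, a coefficient $s$ is fitted by $8^{s-1}$. The error $8^{s-1}-s$ is convex on $[0,1]$, with maximum $1/8$ and minimum $-\delta_1$. The defect is therefore at most $\delta_1$, as required in Corollary \ref{cor:phase}.

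The second model consists of the functions
\[
\ell(\mathbf x)=\frac13\sum_jx_j+\frac43\,E\max_j(x_jY_j)
\]
with symmetric $\mathbf Y$. It is closed under margins, and in dimension $d$ it is the convex hull of the $2^{d-1}$ basis elements
\[
\ell_J(\mathbf x)=\frac13\sum_jx_j+\frac23\Big(\max_{j\in J}x_j+\max_{j\notin J}x_j\Big),\qquad 1\in J\subset[d],
\]
where an empty maximum is zero. By \eqref{eq:Y}, a coefficient $s$ is fitted by $2^s/3$. The error $2^s/3-s$ decreases from $1/3$ to $-1/3$. This completes the proof of Theorem \ref{thm:convex}.

\subsection{Numerical values}

For $\rho=(1-\beta^2)/(1+\beta^2)$ and $u=z_a^2/2$, Owen's formula \cite{Ow} reads
\[
1-h_\rho(a)=\frac{e^{-u}}{\pi a}\int_0^\beta\frac{e^{-uy^2}}{1+y^2}\,dy .
\]
The integrand is at least $1-(1+u)y^2$. For $a=0.17$ we have $u<0.4553$, and $\beta=0.3$ gives $1-h_\rho(a)>0.340$ and $1-\rho<0.166$. Hence $\Gamma(0.17)>0.17$, and
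\[
\delta_1=0.1670\ldots<0.17<\delta_* .
\]
Numerical solution of \eqref{eq:star} gives $\delta_*\approx0.1739$, with the maximum attained near $\rho=0.825$. Similarly, $\Gamma(0.05)\approx0.31$. So if an unsaturated model is not allowed to overstate any coefficient by more than $0.05$, then for some matrices it has to understate a coefficient by about $0.31$ or more.

\subsection{Standard models}

The coefficients of H\"usler--Reiss distributions are limits of those of $\mathcal G^a$ as $a\downarrow0$ (see \cite{HR}), so they satisfy \eqref{eq:lip}. For the extremal-$t$ model with a fixed number of degrees of freedom \cite{Op}, the coefficients are averages over $a$ of those of $\Psi_R$, with a fixed mixing law. The sign of each pairwise difference in \eqref{eq:lip} does not depend on $a$, so \eqref{eq:lip} holds here too. Max-linear models with a fixed number of factors are Lipschitz in $O(d)$ bounded parameters.

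In all these cases, and for convex combinations of a fixed number of such components, $\chi(\Psi)$ is a Lipschitz function of $O(d^2)$ bounded parameters. None of these models is saturated, and each has defect at least $\delta_*$.

\section{Final remarks}

Closure under margins is essential for our results. The tail dependence matrices of size $d$ form a polytope. By Carath\'eodory's theorem, they are all attained by a finite union of convex hulls with at most $d(d-1)/2+1$ basis elements each. Corollary \ref{cor:phase} shows where the complexity of such an exact family is hidden: the model generated by its margins is saturated.

The defect is a worst case over all dimensions. The proof gives no useful bound on the dimension in which a badly fitted matrix first appears, and no bound in terms of the numbers $p_d(\F)$ alone is possible. Indeed, take a fine finite net of spectral measures in a given dimension, adjoin independent components, and form all margins. The resulting model is accurate up to that dimension and has $p_d(\F)=0$ for every $d$. A quantitative version would have to involve the covering numbers $N_d(\varepsilon)$ themselves.

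Two further questions remain open. For $\delta<\delta_1$, the number $p_d^*(\delta)$ has been determined only up to a factor of two, because the positivity in \eqref{eq:expand} is lost for sets of odd size. Also, the lower bounds apply to any criterion that controls the pairwise coefficients, but the matching constructions concern these coefficients only. It would be of interest to find the corresponding threshold when the bivariate Pickands functions are to be approximated in full.

\end{document}
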